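# Convergence Rate and Limit Behaviour of the Constrained Cimmino Extended Algorithm with General Constraining Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Petra, Popa and Schnörr, the extended Cimmino algorithm constrained by a nonexpansive retraction converges if the image of the retraction contains a least squares solution. In the first part of this paper we drop this hypothesis and bound the residual of the $k$-th iterate explicitly, for every such retraction. Under the original hypothesis the bound is $O(\log k/\sqrt k)$. In the second part we show that this order is attained for suitable constraints whenever $k$ is large and the null space of the matrix has dimension greater than $k$. The leading constant is then optimal if the largest eigenvalue of the normalized Cimmino matrix is at least $1/2$, and optimal up to a factor $\sqrt e$ otherwise. In the third part we settle the conjecture of the same authors for compact constraint sets. The residuals always converge. The iterates converge for every retraction onto the set and every starting point if and only if the set contains a least squares solution or the matrix is injective on it.

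**Keywords:** Cimmino Extended algorithm, constraining strategies, nonexpansive retractions, worst-case convergence rate

**MS Classification:** 65F10, 65F20, 47H09

## 1 Introduction

Algebraic image reconstruction leads to least squares problems

$$\min\|Ax-b\| \tag{1}$$

whose $m\times n$ matrix $A$ often has a large null space. Prior knowledge about the image can be imposed by following each step of an iterative solver with a *constraining function*. This is a map $C:\mathbb R^n\to\mathbb R^n$, with image $K$, such that

$$\|C(x)-C(x')\|\le\|x-x'\|\quad(x,x'\in\mathbb R^n),\qquad C(y)=y\quad(y\in K). \tag{2}$$

As the fixed point set of a nonexpansive map, $K$ is closed and convex. Koltracht and Lancaster [5] studied such functions under the additional assumption

$$\|C(x)-C(x')\|=\|x-x'\|\ \Longrightarrow\ C(x)-C(x')=x-x'. \tag{3}$$

Popa [10] treated the extended Kaczmarz method under (2) alone. Petra, Popa and Schnörr [9] did the same for their *Constrained Cimmino Extended* (CCE) algorithm, and a common framework was given in [8]. The convergence theorem for CCE in [9] gives no rate and assumes that $K$ contains a solution of (1). Since noise can destroy this property, [9, Remark 8] conjectures that CCE converges without it, to a point at some distance from the solution set.

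Later work established convergence for families of constraining functions satisfying (3) [1], and linear rates for unconstrained extended methods [11]. If $C$ is the metric projection, the constrained Cimmino step is a projected gradient step. The residual is then $O(1/\sqrt k)$ when $K$ contains a solution; see [6], and [14] for worst-case analyses. For projections onto polyhedra the convergence is linear; see, e.g., [7]. These rate results use properties of the projection that (2) does not provide. In general the residual is not monotone, and we know of no earlier rate for the current iterate under (2), or under (2) and (3).

After the preparations of Section 2, we prove such a rate in Section 3, with no assumption on the position of $K$. It contains a factor $\log k$. Section 4 shows that a bound valid in all dimensions must contain this factor, even under (3). Section 5 decides the conjecture for compact $K$.

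A similar logarithm is known for the last iterate of subgradient methods [13, 3, 15], where it comes from a nonsmooth objective. Here the objective is quadratic and the logarithm comes from the constraining function. We borrow from [13] the idea of using earlier iterates as comparison points. From performance estimation [14, 12] we borrow the idea of prescribing a finite orbit and interpolating an operator through it.

We write $A_i$ and $A^j$ for the rows and columns of $A$, both as column vectors, and assume throughout that

$$A_i\neq0,\qquad A^j\ne0\quad\text{for all } i,j,\qquad \operatorname{rank}(A)\ge2. \tag{4}$$

The symbols $\mathcal N$, $\mathcal R$ and $P$ denote null space, range and metric projection. The solution set of (1) is $LSS(A,b)$, and $x_{LS}$ is its element of minimal norm. We put $\bar b=P_{\mathcal R(A)}b$, $\Gamma=K\cap LSS(A,b)$ and $t_+=\max\{t,0\}$.

## 2 The CCE algorithm revisited

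Fix positive weights with $\sum_i\omega_i=\sum_j\alpha_j=1$. Let $D=\operatorname{diag}(\sqrt{\omega_i}/\|A_i\|)$ and

$$B=A^TD^2A,\quad T=I-2B,\quad R=2A^TD^2,\quad \mathfrak T=I-2\sum_{j=1}^n\alpha_j\frac{A^j(A^j)^T}{\|A^j\|^2}.$$

**Algorithm Constrained Cimmino Extended (CCE).** Let $x^0\in K$ and $y^0=b$. For $k=0,1,\dots$ set

$$y^{k+1}=\mathfrak Ty^k,\qquad b^{k+1}=b-y^{k+1},\qquad x^{k+1}=C(Tx^k+Rb^{k+1}).$$

The result to be improved is the following.

**Theorem 1** ([9, Theorem 7]) *If $C$ satisfies (2) and $\Gamma\ne\emptyset$, then $\{x^k\}$ converges to a point of $\Gamma$.*

The normalized Cimmino matrix $B$ is positive semidefinite, with trace $1$ and rank at least $2$. So is $(I-\mathfrak T)/2$, whose range is $\mathcal R(A)$. Hence

$$\lambda:=\|B\|\in(0,1),\qquad q:=\|\mathfrak T|_{\mathcal R(A)}\|<1.$$

With $|u|_B=\langle Bu,u\rangle^{1/2}$, we define the residual

$$\rho(x)=\|D(Ax-\bar b)\|=|x-x_{LS}|_B .$$

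It is $1$-Lipschitz, and it is bounded above and below by positive multiples of the distance from $x$ to $LSS(A,b)$. Put

$$Sx=Tx+R\bar b=x_{LS}+T(x-x_{LS}),\qquad F=C\circ S.$$

Every point of $\Gamma$ is fixed by $F$. Since $\mathfrak T$ fixes $b-\bar b$, the algorithm reads

$$x^{k+1}=C(Sx^k+\eta^k),\qquad \eta^k=-R\,\mathfrak T^{k+1}\bar b\in\mathcal R(A^T). \tag{5}$$

As $F$ is nonexpansive, we obtain for $0\le l\le k$

$$\|x^k-F^{k-l}x^l\|\le\sum_{j\ge l}\|\eta^j\|\le Eq^l,\qquad E:=\frac{q\,\|R\|\,\|\bar b\|}{1-q}. \tag{6}$$

**Lemma 1** *For $x,x'\in\mathbb R^n$ and $y\in K$,*

$$\|Fx-y\|^2\le\|x-y\|^2+4\rho(x)\rho(y)-4(1-\lambda)\rho(x)^2, \tag{7}$$

$$\|Fx-Fx'\|^2\le\|x-x'\|^2-4(1-\lambda)|x-x'|_B^2. \tag{8}$$

**Proof.** By (2), $\|Fx-y\|\le\|Sx-y\|$. With $u=x-x_{LS}$ and $v=y-x_{LS}$,

$$\|Sx-y\|^2=\|x-y\|^2+4\langle Bu,v\rangle-4|u|_B^2+4\|Bu\|^2 .$$

Now (7) follows from $\langle Bu,v\rangle\le|u|_B|v|_B$ and $\|Bu\|^2\le\lambda|u|_B^2$. Expanding $\|T(x-x')\|^2$ in the same way gives (8). □

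Our examples use Kirszbraun's theorem [4]: a nonexpansive map from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.

**Lemma 2** *Let $K$ be nonempty, closed and convex. Let $(u_i,v_i)$ be any family in $\mathbb R^n\times K$ such that*

$$\|v_i-v_j\|\le\|u_i-u_j\|,\qquad\|v_i-y\|\le\|u_i-y\|$$

*for all $i,j$ and all $y\in K$. Then some constraining function with image $K$ maps each $u_i$ to $v_i$. If $K=\operatorname{conv}V$, it suffices to check the second condition for $y\in V$.*

**Proof.** The assignments $u_i\mapsto v_i$ and $y\mapsto y$ for $y\in K$ give a well-defined nonexpansive map. Extend it to $\mathbb R^n$ and compose with $P_K$. The last assertion holds because $\|u_i-y\|^2-\|v_i-y\|^2$ is affine in $y$. □

## 3 Convergence rate of the CCE algorithm

Inequality (7) controls the mean square of the residuals. To bound a single residual we also estimate their differences at every lag. For a sequence $g$ on $\mathbb Z$, let $(\Delta_hg)_i=g_{i+h}-g_i$. Norms of sequences are $\ell_2$-norms.

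**Lemma 3** *If $g$ has finite support, then*

$$\sup_i|g_i|\le\frac1\pi\sum_{h\ge1}\frac{\sqrt h\,\|\Delta_hg\|}{h^2-1/4}.$$

**Proof.** The Fourier series of $|\sin|$ gives

$$\sum_{h\ge1}\frac{\sin^2(h\xi/2)}{h^2-1/4}=\frac\pi2|\sin(\xi/2)|.$$

Let $\hat g$ be the trigonometric polynomial with coefficients $g_i$. Then

$$|g_i|\le\int_{-\pi}^{\pi}|\hat g|\frac{d\xi}{2\pi}
=\frac1\pi\sum_{h\ge1}\frac1{h^2-1/4}\int_{-\pi}^{\pi}\big|2\sin(h\xi/2)\,\hat g(\xi)\big|\,\Big|\frac{\sin(h\xi/2)}{\sin(\xi/2)}\Big|\frac{d\xi}{2\pi}.$$

By Parseval's identity, the two factors in the last integral have $L^2$-norms $\|\Delta_hg\|$ and $\sqrt h$. Apply the Cauchy–Schwarz inequality. □

**Lemma 4** *For $x,y\in K$ and $k\ge1$,*

$$\rho(F^kx)\le\Big(\frac{\sqrt\lambda}{\pi}\log k+13\Big)\Big(\frac{\rho(y)}{(1-\lambda)^{3/2}}+\frac{\|x-y\|}{2(1-\lambda)\sqrt k}\Big).$$

**Proof.** Write $x_j=F^jx$ and $\rho_j=\rho(x_j)$, with $\rho_j=0$ for $j<0$. Let

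$$\varepsilon=\frac{\rho(y)}{1-\lambda}+\frac{\|x-y\|}{2\sqrt{(1-\lambda)k}}.$$

Let $\bar\rho$ be the root mean square of $\rho_0,\dots,\rho_{N-1}$. Summing (7) gives $4(1-\lambda)\bar\rho^2\le\|x-y\|^2/N+4\rho(y)\bar\rho$. Thus $\bar\rho\le\varepsilon$ if $N\ge k$, that is,

$$\sum_{j<N}\rho_j^2\le N\varepsilon^2\qquad(N\ge k). \tag{9}$$

Fix an integer $h$ with $1\le h\le k/4$, and put $t=\sqrt{h/k}\le1/2$. For $j\ge0$, sum (8) over the pairs $(x_{i+h},x_i)$ with $i\ge j$, using $|\rho_{i+h}-\rho_i|\le|x_{i+h}-x_i|_B$. Then apply (7) $h$ times with the comparison point $x_j\in K$, using $4\rho_j\rho_{j+l}\le2\rho_j^2+2\rho_{j+l}^2$. This gives

$$4(1-\lambda)\sum_{i\ge j}(\rho_{i+h}-\rho_i)^2\le\|x_{j+h}-x_j\|^2\le\sum_{l=0}^{h-1}\big[4\lambda\rho_{j+l}^2+2(\rho_j^2-\rho_{j+l}^2)\big]. \tag{10}$$

The first $\lceil1/t\rceil$ disjoint blocks of $h$ consecutive nonnegative indices lie in $[0,k)$. By (9), one of them starts at an index $s\le tk$ and satisfies $\sum_{j=s}^{s+h-1}\rho_j^2\le tk\varepsilon^2$.

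Sum (10) over $s\le j<k$. The differences on the right telescope, so the right side is at most

$$hk\varepsilon^2\,[4\lambda(1+t^2)+2t].$$

Let $\varphi_i=(1-2|i-k|/k)_+$. On the left, the term with index $i$ occurs $(\min\{i-s+1,k-s\})_+$ times. Since $s\le k/2$, this number is at least $(k-s)\varphi_i\ge(1-t)k\varphi_i^2$. Therefore

$$\sum_i\varphi_i^2(\rho_{i+h}-\rho_i)^2\le\frac{h\varepsilon^2}{1-\lambda}\cdot\frac{\lambda(1+t^2)+t/2}{1-t}\le\frac{h\varepsilon^2}{1-\lambda}(\lambda+4t).$$

Now set $g_i=\varphi_i\rho_i$, so that $g_k=\rho_k$ and

$$(\Delta_hg)_i=\varphi_i(\rho_{i+h}-\rho_i)+(\varphi_{i+h}-\varphi_i)\rho_{i+h}.$$

The last term vanishes unless $i+h<2k$. By (9), its norm is at most $(2h/k)\varepsilon\sqrt{2k}\le2\varepsilon\sqrt{th}$. Hence

$$\|\Delta_hg\|\le\frac{\varepsilon\sqrt h}{\sqrt{1-\lambda}}\Big(\sqrt\lambda+4(h/k)^{1/4}\Big)\qquad(h\le k/4).$$

For $h>k/4$ we use $\|\Delta_hg\|\le2\|g\|\le2\varepsilon\sqrt{2k}$. Lemma 3 and $h^2-1/4\ge3h^2/4$ now give

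$$\pi\rho_k\le\frac{\varepsilon}{\sqrt{1-\lambda}}\Big[\sqrt\lambda\sum_{h\le k/4}\frac h{h^2-1/4}+\frac{16}{3k^{1/4}}\sum_{h\le k/4}h^{-3/4}+\frac{8\sqrt{2k}}3\sum_{h>k/4}h^{-3/2}\Big].$$

The three sums are at most $\log k$, $4(k/4)^{1/4}$ and $6/\sqrt k$, respectively. For the first we used $\sum_{h\ge1}\big(\frac h{h^2-1/4}-\frac1h\big)=\log4-1$. The bracket is thus at most $\sqrt\lambda\log k+38$, and $38<13\pi$. □

We can now state the main estimate.

**Theorem 2** *Let $A$ satisfy (4), let $b$ be arbitrary, and let $C$ satisfy (2). For every $y\in K$ and $k\ge4$, the CCE iterates satisfy*

$$\rho(x^k)\le\Big(\frac{\sqrt\lambda}{\pi}\log k+23\Big)\Big(\frac{\rho(y)}{(1-\lambda)^{3/2}}+\frac{\|x^0-y\|+E}{2(1-\lambda)\sqrt k}\Big)+Eq^{\lfloor\sqrt k\rfloor}. \tag{11}$$

*In particular, $\rho(x^k)=O(\log k/\sqrt k)$ if $\Gamma\neq\emptyset$.*

**Proof.** Let $l=\lfloor\sqrt k\rfloor\le k/2$. Maximizing the right side of (7) over $\rho(x)$ gives $\|Fx-y\|^2\le\|x-y\|^2+\rho(y)^2/(1-\lambda)$. Together with (6), this yields

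$$\|x^l-y\|\le\|x^0-y\|+E+\rho(y)\sqrt{l/(1-\lambda)}.$$

Also by (6), $\rho(x^k)\le\rho(F^{k-l}x^l)+Eq^l$. Apply Lemma 4 to $F^{k-l}x^l$, and note that

$$\tfrac12\sqrt{l/(k-l)}\le k^{-1/4},\qquad\sqrt{k/(k-l)}\le1+k^{-1/4}.$$

We obtain (11) with the first factor replaced by $(1+k^{-1/4})(\frac{\sqrt\lambda}\pi\log k+13)$. This implies (11), because $k^{-1/4}\log k\le4/e$ and $13+13/\sqrt2+4/(e\pi)<23$. □

**Remark 1** The proof uses only (6), Lemma 1 and the Lipschitz property of $\rho$. Consider any $T,R$ as in [8], that is, with $T+RA=I$, $\mathcal R(R)\subset\mathcal R(A^T)$ and $q_0:=\|TP_{\mathcal R(A^T)}\|<1$. For $u,v\in\mathcal R(A^T)$,

$$\|Tu-v\|^2\le\|u-v\|^2+2(1+q_0)\|u\|\|v\|-(1-q_0^2)\|u\|^2 .$$

So Lemma 1 holds with $\lambda=(1+q_0)/2$ and with $|u|_B$ replaced by $\sqrt\lambda\,\|P_{\mathcal R(A^T)}u\|$, also in the definition of $\rho$. With these changes, (11) holds for the constrained extended Kaczmarz algorithm of [10], in which $\mathfrak T$ is the Kaczmarz sweep over the columns.

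## 4 Optimality of the rate

We construct an orbit whose residual stays of order $\|x^0\|/\sqrt k$ for most of the first $k$ steps and then rises by a factor of order $\log k$. It is indexed by the number $t$ of steps still to be taken. We first build its component in $\mathcal N(A)$.

For vectors $p_0,\dots,p_k$ in a Hilbert space and $1\le t\le k$, define

$$\begin{aligned}
X(t)&=\|p_t\|^2-\|p_{t-1}\|^2,\\
Y(t,s)&=\|p_t-p_s\|^2-\|p_{t-1}-p_{s-1}\|^2&&(1\le s\le k),\\
Z(t,s)&=\|p_{t-1}-p_s\|^2-\|p_t-p_s\|^2&&(0\le s\le k).
\end{aligned}$$

These quantities add under orthogonal sums. If $p_t=(\chi_{t-u})_{u\ge0}\in\ell_2$ for some sequence $\chi$ on $\mathbb Z$, then

$$X(t)=\chi_t^2,\qquad Y(t,s)=(\chi_t-\chi_s)^2. \tag{12}$$

**Lemma 5** *Fix $a,\delta>0$, and put $\mu=\min\{1,a^2\}$ and $\gamma=1+a^2+4\delta$. For all large $k$ there are vectors $p_0,\dots,p_k$ and positive numbers $f_0,\dots,f_k$ such that*

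$$X(t)\ge f_t^2,\qquad Y(t,s)\ge(f_t-f_s)^2,\qquad Z(t,s)\le\gamma f_tf_s-f_t^2. \tag{13}$$

*Moreover, as $k\to\infty$, we have $f_{t-1}/f_t\to1$ uniformly in $t$, and*

$$f_0\ge\Big(\frac a\pi-o(1)\Big)\log k,\qquad f_k=O(1),\qquad\|p_k\|^2\le\big(e-(e-1)\mu+\delta+o(1)\big)k. \tag{14}$$

**Proof.** Let $\theta=1-(\log k)/k$, $\zeta=e^{1/(2k)}$ and $L=(\log k)^{1/3}$. We combine four families $p^{(i)}$, whose differences we denote by $X_i,Y_i,Z_i$. The first two sustain the residual, the third produces the peak, and the fourth keeps the peak compatible with the bound on $Z$.

*First family.* Let $\chi_i=1$ for $i\ge0$ and $\chi_i=\theta^{|i|}$ for $i<0$, and put $p^{(1)}_t=(\chi_{t-u})_{u\ge0}$. Then $X_1=1$, $Y_1=0$ and $\|p_k^{(1)}\|^2=k+(1-\theta^2)^{-1}=k+o(k)$. Summing geometric series gives, with $h=|s-t|$,

$$\|p^{(1)}_t-p^{(1)}_s\|^2=h-\frac{2\theta(1-\theta^h)}{1-\theta^2}.$$

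The increment from $h$ to $h+1$ is $1-2\theta^{h+1}/(1+\theta)$, which lies in $[0,1-\theta^{h+1}]$. Hence

$$Z_1(t,s)\le1-\theta^{s-t}+(1-\theta)\quad(t\le s),\qquad Z_1(t,s)\le0\quad(t>s). \tag{15}$$

*Second family.* Let $p^{(2)}_t=\zeta^t/\sqrt{1-\zeta^{-2}}\in\mathbb R$. Then $\|p_k^{(2)}\|^2=(e+o(1))k$, $X_2(t)=\zeta^{2t}$ and $Y_2(t,s)=(\zeta^t-\zeta^s)^2$. Uniformly in $t$ and $s$,

$$Z_2(t,s)=\frac{2\zeta^{t+s}}{1+\zeta^{-1}}-\zeta^{2t}=\zeta^{t+s}-\zeta^{2t}+o(1). \tag{16}$$

*Third family.* Let $\sigma_t$, $t\in\mathbb Z$, be the Fourier coefficients of $\sqrt{(1+\theta)/2}\;|1-\theta e^{\mathrm i\xi}|^{-1}$. With $c_j=4^{-j}\binom{2j}j$, the binomial series gives

$$\sigma_t=\sqrt{\frac{1+\theta}2}\sum_{j\ge0}c_jc_{j+|t|}\theta^{2j+|t|}.$$

Since $c_j$ decreases, $\sigma$ is positive, even and decreasing in $|t|$. Since $c_j^2\sim1/(\pi j)$,

$$\sigma_0\sim\frac1\pi\log\frac1{1-\theta^2}\sim\frac1\pi\log k.$$

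The Fourier series of the Poisson kernel gives $\sum_i\sigma_i\sigma_{i+h}=\theta^{h}/(2(1-\theta))$ for $h\ge0$. Therefore $\|\sigma\|^2=o(k)$, which by monotonicity implies $\sigma_k\to0$. It also follows that

$$V(h):=\|\Delta_h\sigma\|^2=\frac{1-\theta^h}{1-\theta}\le h.$$

In particular $|\sigma_{t-1}-\sigma_t|\le1$. Keeping only the terms with $|i|\le t$ in $V(3t)$ gives $(2t+1)(\sigma_t-\sigma_{2t})^2\le3t$. Repeated doubling then yields

$$\sigma_t-\sigma_s\le2+2\log_2(s/t)\qquad(1\le t\le s). \tag{17}$$

Put $p^{(3)}_t=(\sigma_{t-u})_{u\ge0}$. Then (12) gives $X_3$ and $Y_3$, and $\|p^{(3)}_k\|^2=o(k)$. We claim that

$$Z_3(t,s)\le\theta^{s-t}\quad(t\le s),\qquad Z_3(t,s)\le0\quad(t>s). \tag{18}$$

For $t=s-h$ with $h\ge0$,

$$\|p_t^{(3)}-p_s^{(3)}\|^2=V(h)-\sum_{i>s}(\sigma_{i-h}-\sigma_i)^2 .$$

The subtracted sum does not decrease when $h$ is replaced by $h+1$, because $i-h-1\ge0$. So $Z_3(t,s)\le V(h+1)-V(h)=\theta^h$.

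For $t=s+h$ with $h\ge0$, the squared distance is $\sum_{i\le s}(\sigma_i-\sigma_{i+h})^2$. The summand is invariant under $i\mapsto-h-i$ and vanishes if $i=-h/2$. Thus the squared distance equals

$$\sum_{i>-h/2}(\sigma_i-\sigma_{i+h})^2+\sum_{-h/2<i\le s}(\sigma_i-\sigma_{i+h})^2.$$

For $i>-h/2$ we have $\sigma_i\ge\sigma_{i+h}\ge\sigma_{i+h+1}$. Both sums are therefore nondecreasing in $h$, which proves (18).

*Fourth family.* For real $t\ge0$, define $p^{(4)}_t\in L^2(0,\infty)$ by

$$p_t^{(4)}(u)=\sqrt{3/2}\,\big(2-(t/u)^{1/4}\big)\mathbf 1_{(0,t)}(u).$$

For $t\le s$, integration gives $\langle p_t^{(4)},p_s^{(4)}\rangle=2t-t^{3/4}s^{1/4}$. So $\|p_t^{(4)}\|^2=t$, and the squared distance is $s-3t+2t^{3/4}s^{1/4}$. Its partial derivatives in $t$ and $s$ are

$$-3+\tfrac32(s/t)^{1/4}\qquad\text{and}\qquad1+\tfrac12(t/s)^{3/4}.$$

Their sum is nonnegative by the weighted arithmetic–geometric mean inequality. Integrating these derivatives, we find $X_4=1$, $Y_4\ge0$ and

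$$Z_4(t,s)\le3-J(t,s),\qquad J(t,s):=\begin{cases}(s/t)^{1/4},&t\le s,\\0,&t>s.\end{cases} \tag{19}$$

*Combination.* Define

$$\Phi(u)=\begin{cases}Le^{u/L-L},&0\le u\le L^2,\\u-L^2+L,&u\ge L^2.\end{cases}$$

This function is increasing and $1$-Lipschitz, and $\log\Phi$ is $(1/L)$-Lipschitz. We have $\Phi(u)\le u$ for $u\ge L$, and $\Phi(u)\le Le^{1-L}$ for $u\le L$. Hence $\Phi(u)^2\le u^2+\delta$ for large $k$. Set

$$p_t=\sqrt\mu\,p_t^{(1)}\oplus\sqrt{1-\mu}\,p_t^{(2)}\oplus a\,p_t^{(3)}\oplus\sqrt\delta\,p_t^{(4)},$$

$$g_t=\Phi(a\sigma_t),\qquad\mathbf f_t=\big(\sqrt\mu,\ \sqrt{1-\mu}\,\zeta^t,\ g_t\big)\in\mathbb R^3,\qquad f_t=\|\mathbf f_t\|.$$

Then $\zeta^{-1}\le f_{t-1}/f_t\le e^{a/L}$. The estimates (14) follow from $g_0\ge a\sigma_0-L^2$, from $\sigma_k\to0$, and from the four norms computed above. Furthermore,

$$X(t)=\mu+(1-\mu)\zeta^{2t}+a^2\sigma_t^2+\delta\ge f_t^2,\qquad Y(t,s)\ge\|\mathbf f_t-\mathbf f_s\|^2\ge(f_t-f_s)^2.$$

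Since $\mu\le a^2$, formulas (15), (16), (18) and (19) give, uniformly in $t$ and $s$,

$$Z(t,s)\le a^2+3\delta+o(1)+(1-\mu)(\zeta^{t+s}-\zeta^{2t})-\delta J(t,s).$$

On the other hand, $f_tf_s\ge\langle\mathbf f_t,\mathbf f_s\rangle$ and $\zeta\ge1$ give

$$\gamma f_tf_s-f_t^2\ge a^2+4\delta+(1-\mu)(\zeta^{t+s}-\zeta^{2t})-g_t(g_t-\gamma g_s).$$

It remains to show that $g_t(g_t-\gamma g_s)\le\delta J(t,s)$. This is clear if $g_t\le\gamma g_s$. Otherwise $t<s$, and (17) yields

$$L\log\gamma<a(\sigma_t-\sigma_s)\le2a+2a\log_2(s/t).$$

Then $J(t,s)\ge2^{L\log\gamma/(8a)-1/4}$. For large $k$ this exceeds $g_0^2/\delta=O(L^6)$. Since $g_t\le g_0$, the proof is complete. □

Define

$$c(\lambda)=\Big(e-(e-1)\min\Big\{1,\frac\lambda{1-\lambda}\Big\}\Big)^{-1/2}.$$

Thus $c(\lambda)=1$ for $\lambda\ge1/2$, and $c(\lambda)>e^{-1/2}$ for all $\lambda\in(0,1)$.

**Theorem 3** *Let $0<\lambda<1$ and $0<c<c(\lambda)$. There is $k_0=k_0(\lambda,c)$ with the following property. Suppose that $k\ge k_0$, that $A$ satisfies (4), that $\|B\|=\lambda$ and $\dim\mathcal N(A)>k$, and that $b=0$. Then there are a function $C$ satisfying (2) and (3), whose image $K$ is a polytope with $\Gamma=\{0\}$, and a point $x^0\in K$ such that*

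$$\rho(x^k)>c\,\frac{\sqrt\lambda}{2\pi(1-\lambda)}\,\frac{\log k}{\sqrt k}\,\|x^0\|. \tag{20}$$

**Proof.** Choose $a,\delta>0$ with $\gamma=1+a^2+4\delta<1/(1-\lambda)$, and take $p_t,f_t$ from Lemma 5. By the dimension hypothesis we may assume that all $p_t$ lie in $\mathcal N(A)$.

Let $w$ be a unit vector with $Bw=\lambda w$, and put $\tau=1-2\lambda$ and $\kappa=1-\tau^2=4\lambda(1-\lambda)$. Define

$$r_k=f_k,\qquad r_{t-1}=\tau^2r_t+\kappa f_t,\qquad v_t=r_tw+\sqrt\kappa\,p_t .$$

Then $w\perp\mathcal N(A)$ and $Tv_t=\tau r_tw+\sqrt\kappa\,p_t$. The numbers $\vartheta_t=r_t/f_t-1$ satisfy $\vartheta_k=0$ and

$$1+\vartheta_{t-1}=(f_t/f_{t-1})(1+\tau^2\vartheta_t).$$

Since $\tau^2<1$ and $f_t/f_{t-1}\to1$ uniformly, also $r_t/f_t\to1$ uniformly.

By (13) and the convexity of the square,

$$\|Tv_t\|^2-\|v_{t-1}\|^2\ge\tau^2r_t^2+\kappa f_t^2-r_{t-1}^2\ge0,$$

$$\|Tv_t-Tv_s\|^2-\|v_{t-1}-v_{s-1}\|^2\ge\tau^2(r_t-r_s)^2+\kappa(f_t-f_s)^2-(r_{t-1}-r_{s-1})^2\ge0.$$

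Using $\tau^2r_t^2-r_{t-1}^2\ge-\kappa f_t^2$ again, we also get

$$\begin{aligned}
\|Tv_t-v_s\|^2-\|v_{t-1}-v_s\|^2&=\tau^2r_t^2-r_{t-1}^2+2r_s(r_{t-1}-\tau r_t)-\kappa Z(t,s)\\
&\ge2r_s(r_{t-1}-\tau r_t)-\kappa\gamma f_tf_s\\
&=(4\lambda-\kappa\gamma+o(1))f_tf_s .
\end{aligned}$$

This is positive for large $k$, by the choice of $\gamma$.

Lemma 2 now provides a constraining function with image $K=\operatorname{conv}\{0,v_0,\dots,v_k\}$ such that $C(Tv_t)=v_{t-1}$ for $1\le t\le k$. All $r_t$ are positive, so $\Gamma=\{0\}$. Since $b=0$, the CCE algorithm started at $x^0=v_k$ reaches $x^k=v_0$. By (14),

$$\frac{\rho(x^k)}{\|x^0\|}=\frac{\sqrt\lambda\,r_0}{\sqrt{r_k^2+\kappa\|p_k\|^2}}\ge\frac{a-o(1)}{2\pi\sqrt{1-\lambda}\,\sqrt{e-(e-1)\mu+\delta}}\cdot\frac{\log k}{\sqrt k}.$$

Taking $a^2$ close to $\lambda/(1-\lambda)$ and $\delta$ small gives (20). The threshold for $k$ depends only on $\lambda$ and $c$.

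To obtain (3), replace $C$ by $C_\epsilon=(1-\epsilon)C+\epsilon P_K$ with $0<\epsilon<1$. This is a constraining function with the same image. Suppose it preserves the distance between $x$ and $x'$. By strict convexity of the norm, $C(x)-C(x')=P_Kx-P_Kx'$, and this vector has length $\|x-x'\|$. It equals $x-x'$, because $P_K$ satisfies (3). Finally, the replacement moves $x^k$ by at most $k\epsilon\operatorname{diam}K$, so (20) persists for small $\epsilon$. □

**Remark 2** For $b=0$ we have $E=0$. Compare (20) with (11) for $y=0$. For each fixed $\lambda\ge1/2$, the supremum of $\rho(x^k)/\|x^0\|$ over all dimensions and all problems with $b=0$, $0\in K$ and $x^0\ne0$ is

$$\Big(\frac{\sqrt\lambda}{2\pi(1-\lambda)}+o(1)\Big)\frac{\log k}{\sqrt k}.$$

For $\lambda<1/2$ this holds up to a factor $\sqrt e$. Matrices as in Theorem 3 exist for all $\lambda$ and $k$: take rows whose supports partition the columns, with $n-m>k$, and weights whose maximum is $\lambda$.

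**Remark 3** In these examples $\rho(x^k)/\rho(x^0)$ is at least a constant times $\log k$, by (14). The choice $y=x^0$ shows that the logarithm multiplying $\rho(y)$ in (11) is also necessary.

## 5 The CCE algorithm without constrained least squares solutions

We turn to the conjecture in [9, Remark 8]. The first step is a standard quasi-Fejér argument.

**Lemma 6** *If $Fz=z$, then $\|x^k-z\|$ converges and $Ax^k\to Az$. Every cluster point $\bar x$ of $\{x^k\}$ satisfies $\|F\bar x-z\|=\|\bar x-z\|$. If some cluster point is fixed by $F$, then $\{x^k\}$ converges to it.*

**Proof.** By (5), $\|x^{k+1}-Fx^k\|\le\|\eta^k\|$, so $\|x^{k+1}-z\|\le\|x^k-z\|+\|\eta^k\|$. As the errors are summable, $\|x^k-z\|$ converges, and $\|Fx^k-z\|$ has the same limit. This gives the equality for cluster points. By (8) it also gives $|x^k-z|_B\to0$. For the last assertion take $z=\bar x$. □

**Theorem 4** *Let $A$ satisfy (4), let $C$ satisfy (2) with $K$ compact, and put $\rho_*=\min_K\rho$.*

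*(i) The sequence $\{Ax^k\}$ converges to a limit independent of $x^0$, and*

$$\rho_*\le\lim_{k\to\infty}\rho(x^k)\le\frac{\rho_*}{1-\lambda}. \tag{21}$$

*(ii) For all $A$, $b$ and weights, some such $C$ has $\rho_*>0$ and attains the upper bound in (21).*

*(iii) If $C$ also satisfies (3), then $\{x^k\}$ converges.*

**Proof.** (i) By Brouwer's theorem, $F$ has a fixed point $z\in K$. Lemma 6 gives $Ax^k\to Az$ for every $x^0$. Inequality (7) with $x=z$ reads $(1-\lambda)\rho(z)^2\le\rho(z)\rho(y)$ for all $y\in K$, which proves (21).

(ii) Let $\beta=1/(1-\lambda)$, let $w$ be a unit vector with $Bw=\lambda w$, and set

$$C(x)=x_{LS}+\min\{1+|\langle x-x_{LS},w\rangle-1|,\ \beta\}\,w .$$

This is a constraining function with image $x_{LS}+[1,\beta]w$, so $\rho_*=\sqrt\lambda$. Since $(1-2\lambda)\beta=2-\beta$, the point $z=x_{LS}+\beta w$ is fixed by $F$. It satisfies $\rho(z)=\beta\rho_*$.

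(iii) Let $z$ be as in (i) and let $\bar x$ be a cluster point. By Lemma 6, $\bar x-z\in\mathcal N(A)$. Thus $S\bar x-Sz=\bar x-z$, and this vector has the same length as $F\bar x-Fz$. Now (3) gives $F\bar x=\bar x$, and Lemma 6 applies. □

Part (iii) is in substance the known convergence principle for paracontractions [2] (see also [1]), with summable errors added. Under (2) alone, which is the setting of the conjecture, we have the following characterization.

**Theorem 5** *Fix $A$ satisfying (4), the vector $b$, the weights, and a nonempty compact convex set $K$. The following are equivalent.*

*(a) The CCE algorithm converges for every $C$ satisfying (2) with image $K$ and every $x^0\in K$.*

*(b) $\Gamma\ne\emptyset$, or $A$ is injective on $K$.*

**Proof.** Assume (b), and let $\bar x\in K$ be a cluster point. If $z\in\Gamma$, Lemma 6 gives $A\bar x=Az$, so $\bar x\in\Gamma$. If $A$ is injective on $K$, it gives $\bar x=z$ for a fixed point $z$ of $F$. In both cases $\bar x$ is fixed by $F$, and (a) follows.

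Now suppose that (b) fails. We construct a constraining function for which the iterates eventually alternate between two points.

*Step 1: a locally constant constraining function.* Let $z_*$ minimize $\rho$ on $K$. The vector $v=Sz_*-z_*=-\nabla(\rho^2)(z_*)$ is nonzero because $\Gamma=\emptyset$. By optimality, $\langle v,y-z_*\rangle\le0$ for $y\in K$. Hence

$$\|Sz_*-y\|^2\ge\|z_*-y\|^2+\|v\|^2\qquad(y\in K).$$

By compactness, there are a point $z$ in the relative interior of $K$ and a closed ball $U$ of radius $\delta_0>0$ about $Sz$ such that

$$\|z-y\|<\|u-y\|\qquad(u\in U,\ y\in K).$$

In particular $U\cap K=\emptyset$. Lemma 2 gives a constraining function $C_0$ with image $K$ and $C_0=z$ on $U$.

Since $A$ is not injective on $K$, some unit vector $d\in\mathcal N(A)$ is parallel to the affine hull of $K$. Shrink $\delta_0$ so that $z+sd\in K$ for $|s|\le\delta_0$. Note that $S(z+sd)=Sz+sd$ and $\eta^k\perp d$.

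*Step 2: local modifications.* Let $\psi:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz and zero outside $U$. Then $|\psi|\le\delta_0$, so $C=C_0+\psi\, d$ maps into $K$ and fixes $K$ pointwise. It is nonexpansive on $U$ and on the closure of its complement. Splitting a segment at $\partial U$ shows that it is nonexpansive everywhere. Thus $C$ is a constraining function with image $K$.

For $0<\delta<\delta_0$, let $\psi_\delta(u)$ be the median of the three numbers

$$-\langle u-Sz,d\rangle,\qquad\pm(\delta-\|u-Sz\|)_+ .$$

This function is $1$-Lipschitz and vanishes when $\|u-Sz\|\ge\delta$. For $\eta\perp d$ it satisfies $\psi_\delta(Sz+\eta)=0$ and

$$\psi_\delta(Sz+sd+\eta)=-s\qquad\text{if }2|s|+\|\eta\|\le\delta. \tag{22}$$

If $\mathfrak T\bar b=0$, all $\eta^k$ vanish. Then $\psi=\psi_\delta$ and $x^0=z+\frac\delta2d$ give $x^k=z+(-1)^k\frac\delta2d$, so (a) fails.

*Step 3: the case $\mathfrak T\bar b\ne0$.* Since $\mathfrak T$ is symmetric, no $\mathfrak T^k\bar b$ vanishes, and the norms of these vectors decrease strictly to $0$. Also $R$ is injective on $\mathcal R(A)$, because $RA=2B$. So the $\eta^k$ are nonzero, pairwise distinct, and tend to $0$.

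Let $\{\tilde x^k\}$ be the CCE sequence for $C_0$ started at $z$, and let $u^k=S\tilde x^k+\eta^k$. The nonexpansive map $F_0=C_0\circ S$ equals $z$ near $z$. Comparing $x\neq z$ with a point near $z$ on the segment $[z,x]$ gives $\|F_0x-z\|<\|x-z\|$. By Lemma 6, $\tilde x^k\to z$, and so $u^k\to Sz$. Hence there is $k_1$ such that $\tilde x^k=z$ and $u^k=Sz+\eta^k$ for all $k\ge k_1$.

Choose $l\ge k_1$ and $\delta$ with

$$\sup_{k>l}\|\eta^k\|<\delta<\|\eta^l\|<\delta_0,$$

and such that $\|\eta^l\|$ is smaller than every nonzero $\|u^j-Sz\|$ with $j<k_1$. For $l$ one can take the last index at which $\|\eta^k\|$ attains its maximum over a sufficiently remote tail. Then $\psi_\delta(u^j)=0$ for all $j$, and $u^l\ne u^j$ for $j<l$.

Choose $s>0$ with $2s+\sup_{k>l}\|\eta^k\|\le\delta$. Take it so small that the closed ball of radius $s$ about $u^l$ lies in $U$, contains no $u^j$ with $j<l$, and misses the closed ball of radius $\delta$ about $Sz$. Put

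$$\psi(u)=\psi_\delta(u)+(s-\|u-u^l\|)_+ .$$

The summands have disjoint compact supports in $U$, so $\psi$ is $1$-Lipschitz and Step 2 applies. For $C=C_0+\psi\,d$ and $x^0=z$, we get $x^j=\tilde x^j$ for $j\le l$ and $x^{l+1}=z+sd$. By (22), $x^{l+1+i}=z+(-1)^isd$ for all $i\ge0$. Again (a) fails. □

**Remark 4** Let $K=[0,1]^n$ and $\mathcal N(A)\ne\{0\}$, as in limited-data tomography. Then (b) reduces to $\Gamma\ne\emptyset$. So for *every* data vector violating the hypothesis of Theorem 1, the conjecture fails for some constraining function onto the box. By Theorem 4(iii), that function cannot be the metric projection.

## 6 Conclusions

For an arbitrary constraining function, the residual of the CCE algorithm obeys the explicit bound (11), whether or not a constrained least squares solution exists. When one exists, the worst-case order over all dimensions is $\log k/\sqrt k$, compared with at most $1/\sqrt k$ for metric projections. For compact constraint sets, the limiting residual is within the sharp factor $1/(1-\lambda)$ of the best feasible one, and Theorem 5 determines when the iterates themselves must converge.

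Two questions remain open. For $\lambda<1/2$, our upper and lower leading constants differ by a factor smaller than $\sqrt e$. Also, the lower bound requires $k<\dim\mathcal N(A)$, so it does not decide whether the logarithm persists as $k\to\infty$ for a fixed matrix.
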